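# The Price of a Singular Quantifier: Rule Width versus Duplicate Stable Models on Finite Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Palla showed that almost universal sentences can be turned into logic programs without duplicating stable models. On finite structures every sentence can be turned into a program by guessing an order of the universe, but then a stable model with $n$ elements is repeated $n!$ times. We determine how much repetition is necessary. We consider translations that keep the universe and use no built-in order, arithmetic or aggregates. A program has *width* at most $k$ if its arities and its numbers of variables per rule are at most $k$. We exhibit a canonical sentence with one existential quantifier such that, for every $n\ge 2$, every translation of width at most $k$ repeats some $n$-element stable model more than $(n/\kappa(k))^n$ times, where $\kappa(k)/k\to1$. Conversely, every sentence has a modular translation of width at most $k$ with at most $\lceil n/(k-v)\rceil^n$ repetitions, for all $k$ above a constant $v$ that depends on the sentence. The worst-case price is thus $((1+o(1))\,n/k)^n$ as $k$ and $n/k$ grow. For modular translations, the lower bound already holds for $\exists x\,p(x)$ in a suitable context. The proofs rest on an asymptotically sharp theorem about alternating subgroups of permutation groups.

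## 1. Introduction

The general theory of stable models (Ferraris, Lee, & Lifschitz, 2011) applies to arbitrary first-order sentences, whereas all variables in a logic program are universally quantified. Lee and Palla (2012) connect the two languages in order to compute the situation calculus and the event calculus. They prove that circumscription agrees with the stable model semantics on *canonical* formulas, and their translation F2LP turns *almost universal* formulas into programs. Each predicate that it introduces has an explicit definition, so each stable model of the input gives exactly one stable model of the output.

F2LP does not cover all canonical formulas: it fails on $\exists x\,p(x)$. The translation by Zhang, Zhang, Ying, and Zhou (2011) covers all sentences on finite structures, with the help of an auxiliary successor relation. Guessing such a relation makes $n!$ copies of each stable model with $n$ elements. One can avoid the copies by expanding quantifiers into long disjunctions and conjunctions, but then the rules grow with the universe. This leaves open whether F2LP can be extended to all canonical formulas, at least on finite structures, with short rules and few copies.

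We show that it cannot, and we find the exchange rate between the two costs. Throughout, a translation may add predicate and function constants. It keeps the finite universe, and its only built-in relation is equality.

- There is a canonical sentence, made of Horn rules with inequality and the axiom $\forall x\exists y\,s(x,y)$, for which width $k$ forces more than $(n/\kappa(k))^n$ copies of some $n$-element stable model. Here $\kappa(k)=(1+o(1))k$ (Theorem 2).
- If the translation must remain correct when other formulas are added, the same bound holds for $\exists x\,p(x)$ and for $\forall x\,p(x)\to w$, once the fact $\forall x\,p(x)$ is added (Theorem 3).
- For every sentence, $\lceil n/(k-v)\rceil^n$ copies suffice for all $k>v$, where $v$ depends only on the sentence (Theorem 4).

So in the worst case a fixed program can improve on $n!$ by any exponential factor, and by no more. At the other extreme, avoiding all copies on universes of size at most $N$ requires width linear in $N$.

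The lower bounds come from symmetry. A stable model with few isomorphic copies has many automorphisms. We prove that it must then contain several interchangeable blocks of elements, and that a program of small width cannot prevent further blocks from being added.

Section 2 fixes the terminology, and Section 3 presents the results on symmetry. Section 4 derives the lower bounds, and Section 5 gives the matching translation. Section 6 discusses earlier work. The proofs are in Appendix A.

## 2. Stable Models and Translations

Signatures are finite and one-sorted, and object constants count as function constants of arity 0. The formula $\neg F$ abbreviates $F\to\bot$. We write $[m]$ for $\{1,\dots,m\}$. A predicate is *full* in an interpretation if it holds of all tuples.

### 2.1 Review: First-Order Stable Model Semantics

Let $\mathbf p$ be a list of predicate constants, called *intensional*, and let $\mathbf u$ be a matching list of predicate variables. We write $\mathbf u\le\mathbf p$ for componentwise inclusion, and $\mathbf u<\mathbf p$ if in addition some inclusion is proper. The $\mathbf p$-*stable models* of a sentence $F$ are the models of

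$$F\wedge\neg\exists\mathbf u\,(\mathbf u<\mathbf p\wedge F^*(\mathbf u))$$

(Ferraris et al., 2011). The operation $*$ replaces $p_i(\mathbf t)$ with $u_i(\mathbf t)$, leaves other atomic formulas unchanged, commutes with $\wedge,\vee,\forall,\exists$, and satisfies

$$(F\to G)^*=(F^*\to G^*)\wedge(F\to G).$$

### 2.2 Review: Canonical and Almost Universal Formulas

An occurrence in a formula is *positive* or *negative* according to whether it lies in an even or an odd number of antecedents. It is *strictly positive* if it lies in none.

Lee and Palla (2012) call $F$ *canonical* relative to $\mathbf p$ if two conditions hold. Each occurrence of a member of $\mathbf p$ lies in at most one antecedent, and each such occurrence under a strictly positive $\exists$ or $\vee$ is strictly positive. By their Theorem 1, the $\mathbf p$-stable models of a canonical sentence are exactly its $\mathbf p$-minimal models, with all other symbols held fixed.

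They call positive occurrences of $\exists$ and negative occurrences of $\forall$ *singular*. A formula is *almost universal* if each singular occurrence lies in a subformula that has no strictly positive occurrences of members of $\mathbf p$.

### 2.3 Width and Multiplicity

**Definition 1** *A* program *is a finite conjunction of* rules*, which are universal closures of quantifier-free formulas. It has* width at most $k$ *if each rule has at most $k$ variables and each symbol of its signature has arity at most $k$.*

Such a program can be rewritten in disjunctive rule form without new symbols or variables (Cabalar, Pearce, & Valverde, 2005; Lee & Palla, 2012, Section 5.1). Choice rules can be used to make all of its predicates intensional. Our bounds therefore apply to the output language of F2LP.

**Definition 2** *Let $F$ be a sentence of signature $\sigma$, and $G$ a sentence of signature $\tau\supseteq\sigma$. The pair $(G,\mathbf q)$ is a* translation *of $(F,\mathbf p)$ if the finite $\mathbf p$-stable models of $F$ are exactly the $\sigma$-reducts of the finite $\mathbf q$-stable models of $G$. The* multiplicity *of a stable model of $F$ is the number of stable models of $G$ that expand it. A translation is* faithful *if every finite stable model has multiplicity 1.*

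**Definition 3** *A translation is* modular *if $\mathbf q$ consists of $\mathbf p$ and predicates from $\tau\setminus\sigma$, and the following holds. For every signature $\sigma'$ with $\sigma'\cap\tau=\sigma$, every sentence $H$ of $\sigma'$, and every list $\mathbf p'$ of predicates from $\sigma'\setminus\sigma$, the pair $(G\wedge H,\mathbf q\mathbf p')$ is a translation of $(F\wedge H,\mathbf p\mathbf p')$.*

We omit the lists of intensional predicates when they are clear.

## 3. Symmetries of Stable Models

**Definition 4** *A group of permutations of a finite set is a* diagonal alternating group of degree $m$ with block size $b\ge1$ *if the set can be identified with a disjoint union $C\cup(B\times[m])$, where $|B|=b$, so that the group consists of the maps*

$$c\mapsto c\quad(c\in C),\qquad (x,j)\mapsto(x,\alpha(j))$$

*for $\alpha\in\mathrm{Alt}(m)$.*

**Theorem 1** *Let $m\ge9$ be odd, and let $\beta(m)=m^{1+4/\sqrt m}$. Every permutation group on $n\ge1$ points of order at least $(\beta(m)/e)^n$ contains a diagonal alternating group of degree $m$.*

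Since $\beta(m)/m\to1$, the base of the exponential is asymptotically optimal. Indeed, a direct product of copies of $\mathrm{Sym}(m-1)$ on disjoint sets has order at least $((m-1)/e)^n$, and none of its subgroups has an orbit of size $m$.

An interpretation $M'$ is a *$k$-extension* of $M$ if $M$ is a substructure of $M'$ and every tuple of at most $k$ elements of $M'$ lies in a substructure isomorphic to $M$.

**Proposition 1** *Let $M$ be a stable model with $n$ elements of a program of width at most $k$. Suppose that $\mathrm{Aut}(M)$ contains a diagonal alternating group of degree $m\ge k+3$ with block size $b$. Then, for every $t\ge1$, some $k$-extension of $M$ with $n+tb$ elements is a stable model of the program.*

For $k\ge1$, let $\kappa(k)=\beta(m)$, where $m$ is the least odd integer with $m\ge\max(9,k+3)$. Then $\kappa(k)/k\to1$. Put

$$L(n,k)=n!\left(\frac e{\kappa(k)}\right)^n\ \ge\ \left(\frac n{\kappa(k)}\right)^n.$$

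An interpretation $M$ with $n$ elements has $n!/|\mathrm{Aut}(M)|$ isomorphic copies on its universe. Hence Theorem 1 and Proposition 1 immediately give the following alternative.

**Proposition 2** *Let $M$ be a stable model with $n$ elements of a program of width at most $k$. At least one of the following holds.*

*(a) $M$ has more than $L(n,k)$ isomorphic copies on its universe.*

*(b) There is $b\in[n]$ such that, for every $t\ge1$, some $k$-extension of $M$ with $n+tb$ elements is a stable model of the program.*

## 4. Lower Bounds on Quantifier Elimination

### 4.1 Arbitrary Translations

The sentence $F_0$ has intensional predicates $s,\mathit{lt},\mathit{mid},d_0,d_1,w$, and non-intensional propositional constants $r_0,r_1$. It is the conjunction of the universal closures of the following formulas, where $i$ ranges over $\{0,1\}$:

$$\exists y\,s(x,y)\tag{1}$$
$$s(y,z)\wedge z\ne x\to \mathit{lt}(x,y,z)\tag{2}$$
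$$\mathit{lt}(x,y,z)\wedge \mathit{lt}(x,z,z')\to \mathit{lt}(x,y,z')\tag{3}$$
$$\mathit{mid}(x,x,x)\tag{4}$$
$$\mathit{mid}(x,y,z)\wedge s(x',x)\wedge s(z,z')\to \mathit{mid}(x',y,z')\tag{5}$$
$$s(x,y)\to d_1(x,y)\tag{6}$$
$$d_i(x,y)\wedge \mathit{mid}(x,y,z)\wedge \mathit{lt}(x,y,z)\to d_{1-i}(x,z)\tag{7}$$
$$\mathit{lt}(x,y,y)\to w\tag{8}$$
$$d_i(x,y)\wedge \mathit{mid}(x,y,z)\wedge \mathit{lt}(x,z,y)\wedge r_i\to w\tag{9}$$
$$w\to s(x,y)\wedge \mathit{lt}(x,y,z)\wedge \mathit{mid}(x,y,z)\wedge d_0(x,y)\wedge d_1(x,y).\tag{10}$$

This sentence is canonical and uses five variables. Its only singular quantifier is the one in (1).

To keep $w$ false, $s$ has to arrange the universe in a single cycle. The rules then double a distance along the cycle until it wraps around, and they record the parity of the number of doublings.

Let $\chi(n)=\lceil\log_2n\rceil\bmod2$. Let $I_{n,i}$ be the interpretation with universe $[n]$ in which all intensional predicates are full, $r_i$ is true, and $r_{1-i}$ is false. We write $I_n$ for $I_{n,\chi(n)}$.

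**Proposition 3** *For $n\ge2$, the interpretation $I_{n,i}$ is a stable model of $F_0$ iff $i=\chi(n)$.*

The function $\chi$ is not constant on any infinite arithmetic progression, and this rules out alternative (b) of Proposition 2.

**Theorem 2** *If a program of width at most $k$ is a translation of $F_0$, then for every $n\ge2$ the multiplicity of $I_n$ is greater than $L(n,k)$.*

The theorem does not assume modularity, and it puts no bound on the number of rules or new symbols. It allows new function constants, so it also limits translations based on Skolemization.

**Remark 1** The other kind of singular quantifier has the same price. Add an intensional predicate $\bar s$, and replace (1) with

$$s(x,y)\vee\bar s(x,y),\qquad (\forall y\,\bar s(x,y))\to w,\qquad w\to\bar s(x,y).$$

The resulting sentence is canonical, and Proposition 3 and Theorem 2 hold for it as well.

### 4.2 Modular Translations

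Lee and Palla use $\exists x\,p(x)$ to show that their translation needs its hypothesis. In isolation this sentence is harmless, since its stable models just make $p$ a singleton. Translating it modularly is much more expensive.

**Theorem 3** *Let $F$ be $\exists x\,p(x)$ or $(\forall x\,p(x))\to w$, with all predicates intensional. Let a program $G$ of width at most $k$ be a modular translation of $F$. For every $n\ge2$, the sentence $F\wedge\forall x\,p(x)$ has exactly one stable model with universe $[n]$, whereas $G\wedge\forall x\,p(x)$ has more than $L(n,k)$.*

## 5. A Matching Translation

Fix $h\ge1$. An *$h$-partition* of a finite set is an ordered partition into nonempty classes of size at most $h$, all of which except possibly the last have size exactly $h$. Our translation guesses an $h$-partition and evaluates each quantifier one class at a time.

Let $\mathbf y=y_1,\dots,y_h$ be new variables. We introduce a non-intensional binary predicate $\prec$ and intensional predicates $\mathit{nf}$ ("not first"), $\mathit{nl}$ ("not last"), $\mathit{far}$ and $\mathit{miss}$. We use these abbreviations:

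$$\begin{aligned}
x\sim y&:=\neg(x\prec y)\wedge\neg(y\prec x), & \mathit{Next}(x,y)&:=x\prec y\wedge\neg \mathit{far}(x,y),\\
\mathit{Same}(\mathbf y)&:=\textstyle\bigwedge_i y_i\sim y_1, & \mathit{Class}(\mathbf y)&:=\mathit{Same}(\mathbf y)\wedge\neg \mathit{miss}(\mathbf y),\\
\mathit{Dist}(\mathbf y)&:=\textstyle\bigwedge_{i<j}y_i\ne y_j.
\end{aligned}$$

The program $P_h$ consists of the rules

$$\neg(x\prec x),\qquad x\prec y\wedge y\prec z\to x\prec z,\qquad x\prec z\to x\prec y\vee y\prec z,\tag{11}$$

$$\begin{gathered}x\prec y\to \mathit{nl}(x)\wedge \mathit{nf}(y),\qquad x\prec y\wedge y\prec z\to \mathit{far}(x,z),\\ z\sim y_1\wedge\textstyle\bigwedge_i z\ne y_i\to \mathit{miss}(\mathbf y),\end{gathered}\tag{12}$$

$$\neg(\mathit{Same}(\mathbf y)\wedge \mathit{Dist}(\mathbf y)\wedge \mathit{miss}(\mathbf y)),\qquad\neg(\mathit{Class}(\mathbf y)\wedge \mathit{nl}(y_1)\wedge\neg \mathit{Dist}(\mathbf y)).\tag{13}$$

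Now let $F$ be a sentence. For each subformula $A$ of $F$, with free variables $\mathbf x$, introduce an intensional predicate $q_A$ and write $\hat A$ for $q_A(\mathbf x)$. The program $D_{F,h}$ contains the following rules for each $A$.

- If $A$ is atomic (including $\bot$ and equalities), the rule is $\hat A\leftrightarrow A$.
- If $A$ is $B\odot C$, where $\odot\in\{\wedge,\vee,\to\}$, the rule is $\hat A\leftrightarrow(\hat B\odot\hat C)$.
- If $A$ is $Qy\,B$, let $\circ$ be $\vee$ when $Q$ is $\exists$, and $\wedge$ when $Q$ is $\forall$. Let $\hat B[\mathbf y]$ be the result of joining by $\circ$ the $h$ atoms obtained from $\hat B$ by substituting $y_1,\dots,y_h$ for $y$. With a new intensional predicate $t_A$ and a new variable $z$, the rules are

$$\begin{aligned}
\mathit{Class}(\mathbf y)\wedge\neg \mathit{nf}(y_1)&\to\big(t_A(\mathbf x,y_1)\leftrightarrow\hat B[\mathbf y]\big),\\
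\mathit{Class}(\mathbf y)\wedge \mathit{Next}(z,y_1)&\to\big(t_A(\mathbf x,y_1)\leftrightarrow(t_A(\mathbf x,z)\circ\hat B[\mathbf y])\big),\\
\neg \mathit{nl}(z)&\to\big(\hat A\leftrightarrow t_A(\mathbf x,z)\big).
\end{aligned}\tag{14}$$

**Theorem 4** *Let $F$ be a sentence with any list of intensional predicates. Let $v\ge2$ bound the number of its variables and the arities in its signature. For $k>v$ and $h=k-v$, the program $P_h\wedge D_{F,h}\wedge\hat F$ has width at most $k$ and is a modular translation of $F$. Every stable model with $n$ elements has multiplicity*

$$\frac{n!}{(h!)^{\lfloor n/h\rfloor}\,(n\bmod h)!}\ \le\ \left\lceil\frac nh\right\rceil^n,$$

*and this remains true after adding any sentence $H$ as in Definition 3.*

Let $\mu(n,k)$ be the least multiplicity of $I_n$ over all programs of width at most $k$ that are translations of $F_0$. Theorems 2 and 4 together give the trade-off.

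**Corollary 1** *For $n\ge2$ and $k\ge6$,*

$$\frac n{\kappa(k)}\ <\ \mu(n,k)^{1/n}\ \le\ \left\lceil\frac n{k-5}\right\rceil.$$

*In particular, $\mu(n,k)=((1+o(1))\,n/k)^n$ when $k$ and $n/k$ both tend to infinity.*

For a fixed program translating $F_0$, Theorem 2 gives multiplicity greater than $n!/c^n$ for some constant $c$. Conversely, $(h!)^{1/h}$ is unbounded, so for every sentence and every $c$, Theorem 4 gives a program with multiplicities below $n!/c^n$ for all large $n$.

At the other end of the trade-off we can be more precise.

**Corollary 2** *Let $N\ge3$, and let $W(N)$ be the least width of a program that is a faithful translation of $F_0$ when only universes of size at most $N$ are considered. Then $N/2-2\le W(N)\le N+5$. If $N-1$ is a power of two, then $W(N)\ge N-3$.*

## 6. Related Work

The closest results are the translations by Lee and Palla (2012) and by Zhang et al. (2011). Zhang and Zhang (2017) characterize, in terms of second-order logic, the classes of finite structures that programs can define with auxiliary symbols. Those characterizations concern the existence of an expansion. Our bounds concern the number of expansions, and we know of no earlier lower bound on this number for quantifier elimination.

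Guessing an order and traversing it is familiar from disjunctive Datalog (Eiter, Gottlob, & Mannila, 1997). The case $h=1$ of Theorem 4 is a variant of that method and of the translation by Zhang et al. Naming subformulas is also standard (Cabalar et al., 2005). Rule (10) uses the saturation technique of Eiter and Gottlob (1995). Janhunen (2006) compares classes of propositional programs by means of faithful and modular translations, with definitions different from ours.

Babai, Cameron, and Pálfy (1982) proved that a permutation group on $n$ points with no section $\mathrm{Alt}(d)$, where $d\ge6$, has order at most $d^{n-1}$. Maróti (2002) and Burness and Shalev (2020) give bounds with base $(1+o(1))d/e$. These results produce an alternating *section*, which is not enough for Proposition 1 because it does not control the action on all points. Theorem 1 obtains a diagonally acting *subgroup* with the same asymptotic base. Bader, Caprace, Gelander, and Mozes (2012) find alternating subgroups in groups of exponential *index* in $\mathrm{Sym}(n)$, which are far larger. We have not found Theorem 1 in the literature, although a qualitative form may be known to specialists. Its final step, using elements of prime order and commutators, follows classical arguments of Jordan and Bochert (see Dixon & Mortimer, 1996).

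Enlarging a model of a universal sentence by copying indiscernible elements goes back to Ramsey (1930). Proposition 1 applies that idea to blocks and to the stability condition.

## 7. Conclusion

The faithfulness of F2LP cannot be extended to all canonical formulas, even on finite structures. A single singular quantifier can force $((1+o(1))\,n/k)^n$ copies of a stable model at width $k$, and no sentence forces more, as $k$ and $n/k$ grow.

These bounds count models and say nothing directly about running time. They also depend on the absence of built-in structure. If a linear order of the universe is supplied, as it is by many grounders, our construction with $h=1$ can use it for $\prec$ and becomes faithful. The results thus measure what such an order contributes to quantifier elimination.

## Appendix A. Proofs

### A.1 Review of Some Known Facts

Under the assumption $\mathbf u\le\mathbf p$, the following formulas are valid (Ferraris et al., 2011):

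$$A^*(\mathbf u)\to A,\qquad(\neg A)^*(\mathbf u)\leftrightarrow\neg A,\qquad A^*(\mathbf p)\leftrightarrow A.\tag{15}$$

In particular, $A^*(\mathbf u)$ is equivalent to $A$ if $A$ contains no intensional predicates.

We also use three facts about groups.

**(G1)** A primitive permutation group of degree $d$ that does not contain $\mathrm{Alt}(d)$ has order at most $4^d$ (Praeger & Saxl, 1980).

**(G2)** Suppose that a subgroup of a product $T_1\times\dots\times T_t$ of finite nonabelian simple groups projects onto each factor. Then it is a direct product $\prod_S\Delta_S$, where $S$ ranges over the parts of a partition of $[t]$, and $\Delta_S\le\prod_{i\in S}T_i$ projects isomorphically onto $T_i$ for each $i\in S$ (Scott, 1980).

**(G3)** For $d\ge7$, every automorphism of $\mathrm{Alt}(d)$ is conjugation by an element of $\mathrm{Sym}(d)$, and all 3-cycles are conjugate in $\mathrm{Alt}(d)$. If the supports of two permutations share exactly one point, their commutator is a 3-cycle. For odd $m$, the cycles $(1\,2\,3),(1\,4\,5),\dots,(1\ m{-}1\ m)$ generate $\mathrm{Alt}(m)$. These facts are standard (see Dixon & Mortimer, 1996).

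### A.2 Proof of Theorem 1

Let $\Gamma$ be the given group, acting on a set $\Omega$ of size $n$. Put

$$\lambda=\frac{\ln m!}{m-1},\qquad\varepsilon=\frac{3\ln m}{\sqrt m},\qquad\varphi(s)=\lambda\Big(1-\frac1s\Big)+\varepsilon\Big(1-\frac1{\sqrt s}\Big)\quad(s\ge1).$$

The function $\varphi$ is increasing, $\varphi(1)=0$, and $\varphi(s)<\lambda+\varepsilon$. Stirling's bound gives $m!\le m^{3/2}(m/e)^{m-1}$, and $3/(2(m-1))\le1/\sqrt m$ for $m\ge9$. Hence $e^{\lambda+\varepsilon}\le\beta(m)/e$.

**Step 1: an extremal subgroup.** Define the *score* of a subgroup $H\le\Gamma$ as

$$\ln|H|-\sum_{x\in\Omega}\varphi(|Hx|),$$

where $Hx$ is the orbit of $x$. The trivial subgroup has score 0, and $\Gamma$ has positive score. Fix a subgroup $H$ of maximum score. It is nontrivial.

Let $O$ be an orbit of $H$ with more than one point. Choose an $H$-invariant partition of $O$ into $d\ge2$ blocks, with $d$ least possible, and let $b$ be the size of a block. The group $R$ that $H$ induces on the blocks is primitive. We claim that

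$$d>m,\qquad R\ge\mathrm{Alt}(d),\qquad b<d/4.\tag{16}$$

Let $K$ be the kernel of $H\to R$. Each orbit of $K$ is contained in an orbit of $H$, and those inside $O$ have size at most $b$. The score of $K$ is at most that of $H$, so

$$\ln|R|\ \ge\ db\,\big(\varphi(db)-\varphi(b)\big)\ =\ \lambda(d-1)+\varepsilon\sqrt b\,(d-\sqrt d).\tag{17}$$

It follows that $\ln(d!)/(d-1)>\lambda$. The left side is the average of $\ln2,\dots,\ln d$, which increases with $d$. Thus $d>m$.

Since $m!\ge4^m$ for $m\ge9$, we get

$$\ln|R|>\lambda(d-1)\ge\lambda d\,\frac{m-1}m\ge d\ln4.$$

By (G1), $R\ge\mathrm{Alt}(d)$.

Finally, $\ln|R|\le d\ln d$ and $d-\sqrt d>2d/3$. So (17) gives

$$\sqrt b<\frac{3\ln d}{2\varepsilon}=\frac{\sqrt m\,\ln d}{2\ln m}\le\frac{\sqrt d}2,$$

because $\ln s/\sqrt s$ decreases for $s\ge9$. This proves (16).

**Step 2: aligning the orbits.** Let $O_1,\dots,O_t$ be the orbits of $H$ with more than one point. Choose a partition $\mathcal B_i$ of each $O_i$ as in Step 1, with $d_i$ blocks of size $b_i$. Number the orbits so that $b_1$ is the largest block size, and put $d=d_1$.

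Let $\pi:H\to\prod_i\mathrm{Sym}(\mathcal B_i)$ be the action on all the blocks. By (16), the image under $\pi$ of the commutator subgroup of $H$ lies in $\prod_i\mathrm{Alt}(\mathcal B_i)$ and projects onto each factor. Apply (G2) to this image, and let $S$ be the part containing 1.

For $i\in S$ we have $d_i=d$. By (G3), the blocks of each $\mathcal B_i$ with $i\in S$ can be numbered $1,\dots,d$ so that every element of $\Delta_S$ induces the same permutation of $[d]$ for all $i\in S$. Let $C_j$ be the union of the blocks numbered $j$.

For each $\alpha\in\mathrm{Alt}(d)$ we thus have an element $h_\alpha\in H$ that acts as $\alpha$ on $\mathcal B_i$ for $i\in S$, and trivially on $\mathcal B_i$ for $i\notin S$.

**Step 3: lifting cycles.** Call $g\in H$ a *lift* of a cycle $\alpha\in\mathrm{Alt}(d)$ if

- $g$ has the same order as $\alpha$,
- $g(C_j)=C_{\alpha(j)}$ for all $j$, and
- $g$ fixes every point outside $\bigcup_{j\in\mathrm{supp}\,\alpha}C_j$.

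If $b_1=1$, let $\ell=3$. Otherwise use Bertrand's postulate to choose a prime $\ell$ with $b_1<\ell\le2b_1$. In both cases $\ell$ is an odd prime larger than every $b_i$, and $2\ell-1\le d$ by (16).

We show that every $\ell$-cycle $\alpha$ has a lift. The kernel of $\pi$ embeds in a product of symmetric groups of degrees less than $\ell$, so its order is prime to $\ell$. Since $\pi(h_\alpha)$ has order $\ell$, the order of $h_\alpha$ is $\ell c$ with $c$ prime to $\ell$. Choose $a$ with $a\equiv1\pmod\ell$ and $a\equiv0\pmod c$. Then $g=h_\alpha^a$ has order $\ell$, and $\pi(g)=\pi(h_\alpha)$. A block that $g$ maps to itself has fewer than $\ell$ points, so $g$ fixes it pointwise. Points outside $O_1\cup\dots\cup O_t$ are fixed by all of $H$. Hence $g$ is a lift.

**Step 4: combining lifts.** Suppose that cycles $\alpha_1,\dots,\alpha_r$ have lifts $g_1,\dots,g_r$, and that their supports all contain 1 and are otherwise disjoint. Let $J$ be the union of the supports.

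For $x\in C_1$ and $0\le a<\mathrm{ord}(\alpha_i)$, give the point $g_i^a(x)$ the name $(x,\alpha_i^a(1))$. This identifies $\bigcup_{j\in J}C_j$ with $C_1\times J$. By the definition of a lift, $g_i$ acts as $(x,j)\mapsto(x,\alpha_i(j))$ and fixes all other points. Consequently, for every $\alpha\in\langle\alpha_1,\dots,\alpha_r\rangle$, the group $H$ contains the map that sends $(x,j)$ to $(x,\alpha(j))$ and fixes all other points.

Apply this first to two $\ell$-cycles whose supports meet only in 1. They exist because $2\ell-1\le d$. Their commutator is a 3-cycle, so some 3-cycle has a lift. Conjugating by the elements $h_\alpha$ shows that every 3-cycle has a lift.

Now apply it to $(1\,2\,3),(1\,4\,5),\dots,(1\ m{-}1\ m)$. By (G3), we obtain a diagonal alternating group of degree $m$ inside $H$. □

### A.3 Proof of Proposition 1

Let $G$ be the program and $\mathbf q$ its list of intensional predicates. Write the universe of $M$ as $C\cup(B\times[m])$, as in Definition 4. The universe of $M'$ will be $C\cup(B\times[m+t])$.

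For a tuple $\mathbf a$, let $J(\mathbf a)$ be the set of second coordinates of its members outside $C$. An injection $\iota$ defined on $J(\mathbf a)$ acts on $\mathbf a$ by changing these coordinates. We make two observations.

1. Any two injections from a set of size at most $k$ into $[m]$ differ by an element of $\mathrm{Alt}(m)$, since $m\ge k+2$.
2. For each function constant $f$ and each argument tuple $\mathbf a$ in $M$, we have $J(f^M(\mathbf a))\subseteq J(\mathbf a)$. Otherwise, since $m\ge k+3$, some 3-cycle on $[m]\setminus J(\mathbf a)$ would induce an automorphism that fixes $\mathbf a$ and moves $f^M(\mathbf a)$.

Given an argument tuple $\mathbf a$ in the new universe, choose an injection $\iota:J(\mathbf a)\to[m]$ and define

$$p^{M'}(\mathbf a)=p^M(\iota\mathbf a),\qquad f^{M'}(\mathbf a)=\iota^{-1}f^M(\iota\mathbf a).$$

The second expression is defined by observation 2. By observation 1, neither value depends on $\iota$.

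It follows that every injection $[m]\to[m+t]$ induces an isomorphism from $M$ onto a substructure of $M'$. Every tuple of length at most $k$ lies in one of these substructures. So $M'$ is a $k$-extension of $M$.

An assignment to the variables of a rule takes its values in a copy of $M$, where the rule holds. Hence $M'\models G$.

Suppose that some $\mathbf u<\mathbf q$ satisfies $G^*(\mathbf u)$ in $M'$. Choose $i$ and $\mathbf a$ such that $q_i(\mathbf a)$ is true and $u_i(\mathbf a)$ is false. Restrict $\mathbf u$ to a copy of $M$ that contains $\mathbf a$. The restriction still satisfies $\mathbf u<\mathbf q$. It also satisfies $G^*(\mathbf u)$, because that formula is universal. This contradicts the stability of $M$. □

### A.4 Proof of Proposition 3

The interpretation $I_{n,i}$ satisfies $F_0$. Since $F_0$ is canonical, $I_{n,i}$ is stable iff it is minimal. By (10), it is minimal iff $F_0$ has no model in which $w$ is false and whose universe and values of $r_0,r_1$ are those of $I_{n,i}$.

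First consider the universe $\mathbb Z_n$ with $s=\{(x,x+1):x\in\mathbb Z_n\}$. Let $\delta(x,y)\in\{0,\dots,n-1\}$ be the residue of $y-x$. The least relations closed under (2)–(7) are as follows.

- $\mathit{lt}(x,y,z)$ holds iff $\delta(x,y)<\delta(x,z)$. Indeed, $\mathit{lt}(x,\cdot,\cdot)$ is the transitive closure of the cycle with the edge into $x$ removed.
- $\mathit{mid}(x,y,z)$ holds iff $\delta(x,z)\equiv2\delta(x,y)\pmod n$.
- $d_j(x,y)$ holds iff $\delta(x,y)=2^{t-1}$ for some $t\ge1$ with $t\equiv j\pmod2$.

To check the last item, suppose that $\mathit{mid}(x,y,z)$ holds and $\delta=\delta(x,y)>0$. If $2\delta<n$, then $\delta(x,z)=2\delta>\delta$. Otherwise $\delta(x,z)=2\delta-n<\delta$. So (7) doubles a distance exactly when the result is less than $n$.

The same calculation shows that

$$\exists xyz\,\big(d_i(x,y)\wedge \mathit{mid}(x,y,z)\wedge \mathit{lt}(x,z,y)\big)\tag{18}$$

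holds for these relations iff $2^{t-1}<n\le2^t$ for some $t\equiv i\pmod 2$, that is, iff $i=\chi(n)$.

If $i\ne\chi(n)$, these relations satisfy $F_0$ with $w$ false. So $I_{n,i}$ is not stable.

Let $i=\chi(n)$, and suppose that there is a model with $w$ false. By (1), $s$ contains the graph of a function, and this function has a cycle. If the cycle missed an element $x$, then (2) and (3) would give $\mathit{lt}(x,y,y)$ for $y$ on the cycle, contrary to (8). So we can identify the universe with $\mathbb Z_n$ in such a way that $s$ contains the successor relation. The model then contains the least relations described above, and so it satisfies (18). By (9), $w$ is true, a contradiction.

For the sentence in Remark 1, every model with $w$ false still satisfies (1), so the preceding paragraph applies. When $i\ne\chi(n)$, interpret $\bar s$ as the complement of the successor relation. □

### A.5 Proof of Theorem 2

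By Proposition 3, the program has a stable model $M$ that expands $I_n$. Every permutation of $[n]$ preserves $I_n$. Hence all isomorphic copies of $M$ on $[n]$ are stable expansions of $I_n$, and it suffices to exclude alternative (b) of Proposition 2.

Suppose that (b) holds, and let $j=\lceil\log_2n\rceil$. Let $n'$ be the least number of the form $n+tb$ that exceeds $2^j$. Since $b\le n\le2^j$, we have $n'\le2^{j+1}$, so $\chi(n')\ne\chi(n)$.

Take a stable $k$-extension $M'$ of $M$ with $n'$ elements. All arities are at most $k$, so predicates that are full in $M$ are full in $M'$. Propositional constants keep their values. The reduct of $M'$ to the signature of $F_0$ is therefore isomorphic to $I_{n',\chi(n)}$, which is not stable by Proposition 3. This contradicts the definition of a translation.

The same argument applies to the sentence in Remark 1. □

### A.6 Proof of Theorem 3

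Let $H_0$ be $\forall x\,p(x)$. On each universe, the only stable model of $F\wedge H_0$ is the one in which the predicates of $F$ are full.

Let $r$ be a new non-intensional unary predicate. Define $H_1$ as

- $\forall xy\,(p(x)\wedge r(x)\to p(y))$ if $F$ is $\exists x\,p(x)$;
- $\forall x\,(r(x)\vee w\to p(x))$ if $F$ is $(\forall x\,p(x))\to w$.

**Claim.** An interpretation with at least two elements, in which the predicates of $F$ are full, is a stable model of $F\wedge H_1$ iff $r$ is full.

The sentence $F\wedge H_1$ is canonical, so we check minimality. If $r$ is full, the sentence forces the predicates of $F$ to be full. If $a\notin r$, a smaller model is given by $p=\{a\}$ in the first case, and by $p=r$ with $w$ false in the second. This proves the claim.

Let $\mathbf q$ be the intensional predicates of $G$. By the claim and modularity, there is an interpretation $M$ of the signature of $G$, with universe $[n]$ and with the predicates of $F$ full, such that $M$ together with $r=[n]$ is a stable model of $G\wedge H_1$. In this model $H_0^*(\mathbf u)$ implies $H_1^*(\mathbf u)$. Hence $M$ is a stable model of $G\wedge H_0$, which is a program of width at most $k$. It suffices to exclude alternative (b) of Proposition 2 for $M$.

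Suppose that a proper finite $k$-extension $M'$ of $M$ is a stable model of $G\wedge H_0$. Expand $M'$ by $r=[n]$. The predicates of $F$ are full in $M'$, so this expansion satisfies $G\wedge H_1$.

Let $\mathbf u\le\mathbf q$ satisfy $(G\wedge H_1)^*(\mathbf u)$ in the expansion. This formula is universal, so the restriction of $\mathbf u$ to $[n]$ satisfies it too. By the choice of $M$, that restriction equals $\mathbf q^M$. In particular, the component of $\mathbf u$ for $p$ contains $[n]$, and in the second case the component for $w$ is true. In both cases $H_1^*(\mathbf u)$ now forces the component for $p$ to be full. So $H_0^*(\mathbf u)$ holds, and the stability of $M'$ gives $\mathbf u=\mathbf q$.

The expansion is thus a stable model of $G\wedge H_1$. By modularity, its reduct is a stable model of $F\wedge H_1$. But $r$ is not full in it, contrary to the claim. □

### A.7 Proof of Theorem 4

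Let $G=P_h\wedge D_{F,h}\wedge\hat F$. In (14), the list $\mathbf x$ has at most $v-1$ members, so these rules have at most $v+h=k$ variables. The other rules have at most $\max(v,3,h+1)\le k$ variables. All arities are at most $\max(v,h)$. So $G$ has width at most $k$.

Fix $\sigma'$, $H$ and $\mathbf p'$ as in Definition 3. Let $\mathbf p''=\mathbf p\mathbf p'$, and let $\mathbf r$ list the new intensional predicates of $G$. All interpretations below are finite.

**Step 1: the partition.** Call $\mathit{nf},\mathit{nl},\mathit{far},\mathit{miss}$ the *order predicates*. Outside (12) they occur only under negation. In a stable model of $G\wedge H$, they therefore have the least values allowed by (12). Otherwise, by (15), shrinking them to those values and leaving all other predicates unchanged would violate stability.

Suppose that they have these least values. Rules (11) say that $\sim$ is an equivalence relation whose classes are linearly ordered by $\prec$. The formulas $\neg\mathit{nf}$, $\neg\mathit{nl}$ and $\mathit{Next}$ describe the first class, the last class and consecutive classes. The formula $\mathit{Class}(\mathbf y)$ says that $\{y_1,\dots,y_h\}$ is a whole class.

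The first rule of (13) then says that no class has more than $h$ elements. The second says that no class before the last has fewer than $h$. So $P_h$ holds iff $\prec$ describes an $h$-partition.

**Step 2: standard expansions.** Assume that $\prec$ and the order predicates are as just described. Every element is the first member of some tuple satisfying $\mathit{Class}$. By induction on $A$, with an inner induction along the classes when $A$ is quantified, $D_{F,h}$ holds iff

- each $q_A$ has the extension of $A$, and
- for $A=Qy\,B$, the atom $t_A(\mathbf x,z)$ has the value of $Qy\,B$ with $y$ restricted to the class of $z$ and the earlier classes.

Call an interpretation with all these properties *standard*. Every stable model of $G\wedge H$ is standard. Each interpretation $I$ of $\sigma'$ has exactly one standard expansion for each $h$-partition, and this expansion satisfies $G\wedge H$ iff $I\models F\wedge H$.

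**Step 3: stability.** Let $M$ be a standard expansion of a model $I$ of $F\wedge H$, and let $(\mathbf u,\mathbf u')\le(\mathbf p'',\mathbf r)$. By (15), $P_h^*$ holds iff $\mathbf u'$ agrees with $M$ on the order predicates.

Also by (15), the operation $*$ does not change the values of the antecedents of (14). For an instance of an equivalence $X\leftrightarrow Y$ that is true in $M$, the formula $(X\leftrightarrow Y)^*$ reduces to $X^*\leftrightarrow Y^*$. The induction of Step 2 therefore shows that $D_{F,h}^*$ holds iff

- the component of $\mathbf u'$ for each $q_A$ has the extension of $A^*(\mathbf u)$, and
- for $A=Qy\,B$, the component for $t_A$ is as in Step 2, with $B^*(\mathbf u)$ in place of $B$.

In the case of an implication, this uses the equality $(\hat B\to\hat C)^*=(\hat B^*\to\hat C^*)\wedge(\hat B\to\hat C)$, whose last conjunct has the value of $B\to C$ in $M$.

These conditions determine $\mathbf u'$ from $\mathbf u$. By (15), for every $\mathbf u\le\mathbf p''$ the values that they prescribe satisfy $\mathbf u'\le\mathbf r$, with equality when $\mathbf u=\mathbf p''$. For these values, $\hat F^*$ is equivalent to $F^*(\mathbf u)$.

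So $(\mathbf u,\mathbf u')\mapsto\mathbf u$ is a bijection from the solutions of $(G\wedge H)^*$ below $(\mathbf p'',\mathbf r)$ to the solutions of $(F\wedge H)^*$ below $\mathbf p''$, and it sends $(\mathbf p'',\mathbf r)$ to $\mathbf p''$. Hence $M$ is stable iff $I$ is stable.

It follows that the translation is modular and that each multiplicity equals the number of $h$-partitions of an $n$-element set. This number is the multinomial coefficient in the statement. It is at most $\lceil n/h\rceil^n$, because an $h$-partition is determined by the map sending each element to the position of its class. □

### A.8 Proof of Corollary 2

For the upper bound, apply Theorem 4 with $v=5$ and $h=N$.

For the lower bound, let $n$ be the largest power of two less than $N$, so that $n\ge N/2$ and $n\ge2$. Consider a program of width at most $k$ that is a faithful translation on universes of size at most $N$. The unique stable expansion $M$ of $I_n$ is preserved by all permutations of $[n]$. So $\mathrm{Aut}(M)$ contains a diagonal alternating group of degree $n$ with block size 1.

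If $k\le n-3$, Proposition 1 gives a stable $k$-extension of $M$ with $n+1\le N$ elements. Its reduct is isomorphic to $I_{n+1,\chi(n)}$, which is not stable because $\chi(n+1)\ne\chi(n)$. Hence $k\ge n-2$, and both lower bounds follow. □
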